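# Laplace Transforms as Barrier Functions in General Banach Spaces

Claude

*Autonomous unpublished manuscript*

The universal barrier of a convex set in $\mathbb R^N$ comes from a Laplace transform. We show that every nonempty open convex subset of a Banach space is the domain of the Laplace transform of a positive measure on the dual if and only if the space embeds in $c_0$. The transform can then be chosen to be a barrier of Legendre type. An essentially smooth Laplace transform with bounded domain exists if and only if the space is separable and isomorphically polyhedral. We also answer a question of Borwein and Vanderwerff on smooth norms.

*Keywords:* barrier function, essentially smooth, Laplace transform, polyhedral space, subspace of $c_0$

*Mathematics Subject Classification:* 46B03, 46B20, 46G05, 52A41

## 1. Introduction

In [4], Borwein and Vanderwerff constructed barriers on open convex sets in two ways. In Banach spaces they used renormings and smooth approximation. In $\mathbb R^N$ they used the volume of the polar set, whose logarithm is the universal barrier of Nesterov and Nemirovskii [15]. For a bounded open convex set $A$ with support function $\sigma_A$, this volume is

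$$\lambda_N((A-x)^\circ)=\frac1{N!}\int_{\mathbb R^N}e^{\langle u,x\rangle-\sigma_A(u)}\,du. \tag{1.1}$$

They remark that the need for Haar measure confines the second method to finite dimensions. However, log-convexity and smoothness follow from (1.1) whatever positive measure replaces $e^{-\sigma_A(u)}du$. Only the boundary behaviour is in doubt. We therefore ask: *in which Banach spaces can some other measure do the job?*

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, convex sets are nonempty, and operators are bounded and linear. A *Laplace transform* on $X$ is a function

$$L(x)=\int_{X^*}e^{\langle u,x\rangle}\,dm(u)\in(0,\infty],$$

where $m\ne0$ is a positive measure on any $\sigma$-algebra for which the integrands are measurable. Its domain is $\operatorname{dom}L=\{L<\infty\}$.

We use the terminology of [2, 4]. A proper lower semicontinuous (lsc) convex function $f$ is *essentially smooth* if $\partial f$ is single-valued and locally bounded on its domain. In that case $\operatorname{dom}f$ has interior points [2, Theorem 5.6]. If $f$ is also differentiable at these points with respect to a bornology $\beta$, it is *essentially $\beta$-smooth*. It is *$\beta$-Legendre* if, in addition, $(\partial f)^{-1}$ is locally bounded and $f$ is strictly convex on segments in $\operatorname{dom}\partial f$.

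A convex function is a *barrier* for an open convex set $C$ if it is finite on $C$ and $f(x_n)\to\infty$ whenever $x_n\in C$ and $d(x_n,C^c)\to0$. Its domain is then exactly $C$. The space $X$ is *isomorphically polyhedral* if, for some equivalent norm, the unit ball of every finite dimensional subspace is a polytope.

In finite dimensions, the link between the universal barrier and Laplace transforms is due to Güler [10], and the sharp self-concordance parameter was found in [13]. Essential smoothness of a Laplace transform is the *steepness* of exponential families [1]. Pistone [16] discusses steepness in infinite dimensions and shows by example that it can fail. The closest Banach space results we know are those of Deville, Fonf and Hájek [5]: in a separable polyhedral space, every bounded convex body can be approximated by polytopes and by analytic bodies. Our problem requires an exact representation, and polyhedrality turns out not to suffice for that.

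The second section collects facts about essential smoothness. One of them answers both parts of [4, Question 3.8]: an essentially $\beta$-smooth function with bounded domain yields a $\beta$-differentiable norm, and hence a smooth barrier on a ball. The third section shows that an essentially smooth Laplace transform with bounded domain exists exactly when $X$ is separable and isomorphically polyhedral. The fourth contains the main result, Theorem 4.5: embeddability in $c_0$ is equivalent to *one* bounded open convex set having a Laplace barrier, and also to *every* open convex set being the domain of a Laplace transform. The last section shows that a single measure can give barriers for all balls, as in (1.1), only in finite dimensions. Self-concordance is not considered.

## 2. Elementary Facts on Essential Smoothness and Laplace Transforms

We begin with a form of the radial criterion in [2, Theorem 5.6].

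**Fact 2.1.** *Let $f$ be lsc and convex, with $0\in C=\operatorname{int}\operatorname{dom}f$, and suppose $f$ is Gateaux differentiable on $C$. Let $p$ be the gauge of $C$. Then the following are equivalent.*

*(a) $f$ is essentially smooth.*

*(b) $\partial f(x)=\emptyset$ whenever $p(x)=1$.*

*(c) $\frac d{dt}f(tx)\to\infty$ as $t\uparrow1$ whenever $p(x)=1$.*

**Proof.** On $C$ the subdifferential is single-valued and locally bounded. At a boundary point the normal cone to $C$ is nontrivial, so a nonempty subdifferential contains a ray. Thus (a) and (b) are equivalent.

Let $p(x)=1$. If $u\in\partial f(x)$, monotonicity bounds the derivative in (c) by $\langle u,x\rangle$. Conversely, if this nondecreasing derivative is bounded above, then $f|_{\mathbb Rx}$ is finite and subdifferentiable at $x$. Since $f$ is continuous at $0\in\mathbb Rx$, the sum rule gives $\partial f(x)\neq\emptyset$. □

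The next proof uses Amemiya's formula for the Orlicz norm in place of the gauge of a sublevel set.

**Theorem 2.2.** *Suppose $X$ admits an essentially $\beta$-smooth function $f$ with bounded domain. Then $X$ has an equivalent $\beta$-differentiable norm. Its open unit ball $U$ has a $\beta$-differentiable convex barrier $b$ with $\|b'(x)\|\to\infty$ as $d(x,U^c)\to0$.*

**Proof.** After translating and subtracting an affine function, we may assume $0\in C=\operatorname{int}\operatorname{dom}f$ and $f\ge f(0)=0$. Let $p$ be the gauge of $C$ and put

$$q(x)=\inf_{s>0}\frac{1+f(sx)}s .$$

Because $(t,x)\mapsto t+tf(x/t)$ is convex for $t>0$, the function $q$ is sublinear. If $f\le1$ on $rB_X$, then $p\le q\le 2\|\cdot\|/r$.

Fix $x$ with $p(x)=1$. Let $\varphi(s)=f(sx)$ and $g(s)=(1+\varphi(s))/s$. For $1/2\le s<1$, convexity gives

$$s^2g'(s)=s\varphi'(s)-\varphi(s)-1\ \ge\ \tfrac12\varphi'(s)-\varphi(\tfrac12)-1.$$

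By Fact 2.1, $g$ is increasing just to the left of $1$. Moreover $g(1)=\lim_{s\uparrow1}g(s)$, $g=\infty$ on $(1,\infty)$, and $g(s)\ge1/s$. So $g$ attains its infimum at some $s_0\in(0,1)$.

The function $(1+f(s_0\,\cdot))/s_0$ majorizes $q$, agrees with it at $x$, and is $\beta$-differentiable at $x$. Since $q$ has a subgradient at $x$, it too is $\beta$-differentiable there. As $C$ is bounded, homogeneity extends this to every $x\ne0$, and $|||x|||=q(x)+q(-x)$ is the required norm.

Finally, take $b(x)=(1-|||x|||^2)^{-1}$ on $U$ and note that $\|b'(x)\|\,\|x\|\ge b(x)-b(0)$. □

Translates and positive multiples of Laplace transforms are Laplace transforms. So when $\operatorname{dom}L$ has interior, we may assume that $0$ is an interior point and that $m$ is a probability measure $P$. By Fatou's lemma $L$ is lsc. Being convex, it is bounded near $0$. Writing $(\xi x)(u)=\langle u,x\rangle$, we therefore have

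$$L(x)=\int e^{\xi x}\,dP,\qquad \xi:X\to L_1(P)\ \text{an operator},\qquad 0\in C=\operatorname{int}\operatorname{dom}L. \tag{2.1}$$

Any function of the form (2.1), on an arbitrary probability space, will be called a *cylindrical Laplace transform*.

**Fact 2.3.** *Let $L$ be as in (2.1).*

*(a) $L$ is lsc, log-convex and real analytic on $C$, and $\xi$ is bounded into $L_2(P)$. If $\operatorname{dom}L$ is open, then $L$ is essentially Fréchet smooth.*

*(b) If $L$ is a Laplace transform and $X$ contains no copy of $\ell_1$, then $\xi:X\to L_1(P)$ is compact.*

*(c) If $L$ is essentially smooth and $C$ is bounded, then $X$ contains no copy of $\ell_1$.*

**Proof.** (a) Fatou's lemma and Hölder's inequality give the first two claims. Given $x\in C$, choose $r>0$ and $M$ with $L\le M$ on $x+rB_X$. Then

$$\sum_{k\ge0}\frac1{k!}\int|\xi h|^ke^{\xi x}\,dP\le L(x+h)+L(x-h)\le2M\qquad(\|h\|\le r).$$

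This gives analyticity and, with $x=0$, the $L_2$ bound. The last claim follows from Fact 2.1(b).

(b) By Rosenthal's theorem, a bounded sequence has a weakly Cauchy subsequence $(x_n)$. Then $(\xi x_n)$ converges pointwise on $X^*$ and is bounded in $L_2(P)$, so it converges in $L_1(P)$.

(c) By (a) and Theorem 2.2, $X$ has an equivalent Fréchet differentiable norm. The space $\ell_1$ has none [6]. □

The following lemma converts boundary behaviour into inequalities between sublinear functions. The functions used are variants of the conditional value-at-risk [17].

**Lemma 2.4.** *Let $L$ be as in (2.1) with $\xi$ compact, and let $p$ be the gauge of $C$. There are nonempty relatively norm compact sets $K_j\subset X^*$, with bounded union, whose support functions $q_j$ satisfy the following.*

*(a) $\limsup_jq_j(x)\le p(x)$ for all $x$.*

*(b) If $L$ is essentially smooth and $p(x)>0$, then $q_j(x)\ge p(x)$ for infinitely many $j$.*

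*(c) If $L(x_n)\to\infty$ whenever $p(x_n)\uparrow1$, then there is $\delta>0$ with $\sup_jq_j(x)\ge(1+\delta)p(x)$ whenever $p(x)>0$.*

**Proof.** Let $\alpha_j=j^{-3}e^{-j}$ and

$$K_j=\Big\{\frac{\xi^*1_A}{jP(A)}:\ P(A)\ge\alpha_j\Big\}.$$

This set is relatively compact because $\xi^*$ is compact. Jensen's inequality on $A$ gives $e^{jq_j(x)}\le L(x)/\alpha_j$, that is,

$$q_j(x)\le1+\frac{3\log j+\log L(x)}j.$$

Since $L$ is bounded near $0$, the union of the $K_j$ is bounded. Applying the inequality to $x/\lambda$ with $\lambda>p(x)$ proves (a).

Suppose $q_j(x)<1$ for all $j\ge J$. Then $P(\xi x\ge j)<\alpha_j$ for these $j$, since otherwise $A=\{\xi x\ge j\}$ would give $q_j(x)\geq1$. With $\psi(s)=(1+s^+)e^{s^+}$, we obtain

$$\int\psi(\xi x)\,dP\le\psi(J)+\sum_{j\ge J}\psi(j+1)\alpha_j=:M_J<\infty .$$

Hence $L(x)\le M_J$. If also $p(x)=1$, then $\frac d{dt}L(tx)=\int(\xi x)e^{t\xi x}dP\le M_J$ for $0\le t<1$. Fact 2.1 and homogeneity now give (b).

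For (c), choose $\delta>0$ so that $L(x)>M_1$ whenever $p(x)=1/(1+\delta)$. Every such $x$ has $\sup_jq_j(x)\ge1$, and homogeneity finishes the proof. □

The last fact is the device in Veech's proof of Sobczyk's theorem [18].

**Fact 2.5.** *Let $X$ be separable, let $p$ be continuous and sublinear, and let $(u_n)\subset X^*$ satisfy $\limsup_n\langle u_n,x\rangle\le p(x)$ for all $x$. Then there is an operator $W:X\to c_0$ with $\langle u_n,x\rangle\le p(x)+(Wx)_n$ for all $n$ and $x$.*

**Proof.** The sequence is bounded by the Banach–Steinhaus theorem, and its weak* cluster points lie in the weak* compact set $K=\{v\in X^*:v\le p\}$. Bounded sets are weak* metrizable, so there are $v_n\in K$ with $u_n-v_n\to0$ weak*. Put $(Wx)_n=\langle u_n-v_n,x\rangle$. □

## 3. Essentially Smooth Laplace Transforms on Bounded Convex Sets

We first describe the bounded sets that can occur as domains.

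**Proposition 3.1.** *Let $C\subset X$ be a bounded open convex set containing $0$, with gauge $p$. Then the following are equivalent.*

*(a) $C$ is the domain of a Laplace transform.*

*(b) $C$ is the interior of the domain of an essentially smooth Laplace transform.*

*(c) There is a bounded sequence $(u_n)$ in $X^*$ such that, for every $x\ne0$,*
$$\limsup_n\langle u_n,x\rangle\le p(x)\qquad\text{and}\qquad\langle u_n,x\rangle>p(x)\ \text{ for infinitely many }n.$$

**Proof.** (a) ⇒ (b) is contained in Fact 2.3(a).

(b) ⇒ (c): By Fact 2.3(c) and (b), $\xi$ is compact, so Lemma 2.4 applies. Choose $c>0$ with $p\ge c\|\cdot\|$, and let $G_j$ be a finite $c/(4j)$-net in $K_j$. If $x\ne0$ and $q_j(x)\ge p(x)$, then

$$\Big(1+\frac1j\Big)\max_{u\in G_j}\langle u,x\rangle\ge\Big(1+\frac1j\Big)\Big(1-\frac1{4j}\Big)p(x)>p(x).$$

So it suffices to list the finite sets $(1+1/j)G_j$ one after another.

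(c) ⇒ (a): The Laplace transform of $\sum_ne^{-n}\delta_{nu_n}$ is

$$L(x)=\sum_{n=1}^\infty e^{n(\langle u_n,x\rangle-1)}. \tag{3.1}$$

It converges when $p(x)<1$. When $p(x)\ge1$, infinitely many terms exceed $1$. □

We need two theorems of Fonf [7, 8]. First, a separable space with a polyhedral norm has a *countable boundary*: there are $f_n\in B_{X^*}$ with $\|x\|=\max_n\langle f_n,x\rangle$ for every $x$. Second, every infinite dimensional polyhedral Banach space contains a copy of $c_0$. The passage from inflated finite nets to a polyhedral norm below is a standard technique of Fonf and Hájek; see [5, 11].

**Theorem 3.2.** *For a Banach space $X$, the following are equivalent, and they imply that $X^*$ is separable.*

*(a) $X$ is separable and isomorphically polyhedral.*

*(b) Some bounded open convex set is the domain of a Laplace transform.*

*(c) There is an essentially smooth Laplace transform on $X$ with bounded domain.*

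**Proof.** (a) ⇒ (b): Let $(f_n)$ be a countable boundary for an equivalent polyhedral norm, and put

$$L(x)=\sum_{n=1}^\infty2^{-n}\int_0^\infty e^{\langle tf_n,x\rangle-t}\,dt. \tag{3.2}$$

On the open unit ball this equals $\sum2^{-n}(1-\langle f_n,x\rangle)^{-1}<\infty$. At every other point one of the integrals diverges.

(b) ⇒ (c) follows from Fact 2.3(a).

(c) ⇒ (a): After a translation, take $(u_n)$ from Proposition 3.1(c). Then $N(x)=\sup_n|\langle u_n,x\rangle|$ is an equivalent norm, and

$$N(x)>\max\{p(x),p(-x)\}\ge\limsup_n|\langle u_n,x\rangle|\qquad(x\ne0).$$

Since $(u_n)$ is bounded, each $x\ne0$ has a neighbourhood on which $N$ is the maximum of finitely many of the $\pm u_n$. By compactness of finite dimensional spheres, $N$ is polyhedral.

Moreover, $\partial N(x)$ lies in the linear span of the $u_n$ for every $x\ne0$. This span therefore contains all norm-attaining functionals, and it is dense in $X^*$ by the Bishop–Phelps theorem. So $X^*$ and $X$ are separable. □

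Among spaces without copies of $c_0$, cylindrical transforms add only the Hilbert spaces.

**Corollary 3.3.** *Suppose $X$ contains no copy of $c_0$. Then $X$ admits an essentially smooth cylindrical Laplace transform with bounded domain if and only if $X$ is isomorphic to a Hilbert space.*

**Proof.** On a Hilbert space let $\xi x=\sqrt{2E}\,G(x)$, where $G$ is the isonormal Gaussian process and $E$ is an independent standard exponential variable. Then $L(x)=(1-\|x\|^2)^{-1}$ on the open unit ball, and $L=\infty$ elsewhere.

Conversely, suppose such an $L$ exists and $X$ is not isomorphic to a Hilbert space. Then $\xi:X\to L_2(P)$ is bounded below on no closed subspace of finite codimension. By [14, Proposition 2.c.4], it is compact on some infinite dimensional closed subspace $Y$. By Fact 2.1(c), $L|_Y$ is essentially smooth.

Once $\xi$ is known to be compact, the proofs of (b) ⇒ (c) in Proposition 3.1 and (c) ⇒ (a) in Theorem 3.2 apply to cylindrical transforms. So $Y$ is isomorphically polyhedral and contains $c_0$, a contradiction. □

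## 4. Laplace Barriers on General Convex Sets

Our construction rests on the following lemma. It is essential that each $F_n$ be finite and lie in $K$ itself, while the gain $\delta$ is uniform in $x$.

**Lemma 4.1.** *Let $K\subset B_{\ell_1}$ be nonempty and weak\* compact, and let $0<\varepsilon\le1$. There are $\delta>0$ and finite sets $F_n\subset K$ such that*

$$\sup_n\Big(\max_{v\in F_n}\langle v,x\rangle+\varepsilon|x_n|\Big)\ \ge\ \max_{u\in K}\langle u,x\rangle+\delta\|x\|_\infty\qquad\text{for all }x\in c_0 .$$

**Proof.** Put $\theta=\varepsilon/8$, $k=\lceil1/\theta\rceil$ and $\delta=\varepsilon\theta^k/4$. For each $n$, write $K$ as a finite union of nonempty weak* compact pieces $D$ such that $\sum_{i\le n}|u_i-v_i|\le\delta$ for $u,v\in D$. For each piece, the sets

$$D_m=\Big\{u\in D:\sum_{n<i\le m}|u_i|\le\theta\Big\},\qquad m\ge n,$$

are weak* compact and decreasing, and $D_n=D$. Choose one point belonging to all those $D_m$ that are nonempty. Let $F_n$ consist of the chosen points.

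Let $\|x\|_\infty=1$ and $u\in K$. For $0\le l\le k$, let $n_l$ be the last index $i$ with $|x_i|\ge\theta^l$. The $k$ intervals $(n_l,n_{l+1}]$ are disjoint, and some may be empty. So for some $l<k$, with $n=n_l$ and $m=n_{l+1}$, we have $\sum_{n<i\le m}|u_i|\le\theta$.

Let $v\in F_n$ be the point chosen from a piece containing $u$. Then $\sum_{n<i\le m}|v_i|\le\theta$ as well. Splitting the sum at $n$ and $m$ gives

$$\langle u-v,x\rangle\le\delta+2\theta\cdot\theta^l+2\theta^{l+1}=\delta+\tfrac12\varepsilon\theta^l.$$

Since $|x_n|\ge\theta^l$ and $\frac12\varepsilon\theta^l\ge2\delta$, it follows that $\langle v,x\rangle+\varepsilon|x_n|\ge\langle u,x\rangle+\delta$. □

The next theorem concerns individual sets. Its condition (b) implies that $L$ is a barrier for $C$, because the gauge is Lipschitz. For bounded $C$, the blow-up in (b) is equivalent to the barrier property.

**Theorem 4.2.** *Let $C\subset X$ be an open convex set containing $0$, with gauge $p$. Consider the following conditions.*

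*(a) There is an operator $W:X\to c_0$ with $p(x)\le\|Wx\|_\infty$ for all $x$.*

*(b) $C$ is the domain of a Laplace transform $L$ such that $L(x_n)\to\infty$ whenever $p(x_n)\to1$.*

*Then (a) implies (b). If $X$ is separable and contains no copy of $\ell_1$, then (b) implies (a).*

**Proof.** (a) ⇒ (b): Let $K=\{u\in B_{\ell_1}:W^*u\le p\}$. By the Hahn–Banach theorem, $p(x)=\max_{u\in K}\langle u,Wx\rangle$. For each $k\ge1$, Lemma 4.1 with $\varepsilon=1/k$ gives $\delta_k>0$ and finite sets $F_n^k$. Let $(e_n)$ be the unit vectors of $\ell_1$, and enumerate the indexed family

$$W^*(v\pm e_n/k),\qquad k,n\ge1,\quad v\in F_n^k,$$

as a sequence $(u_l)$.

The functionals with indices $k,n$ are at most $p(x)+|(Wx)_n|/k$ at $x$. For each $\gamma>0$, only finitely many pairs $(k,n)$ have $|(Wx)_n|/k\ge\gamma$. Hence $\limsup_l\langle u_l,x\rangle\le p(x)$, and the transform $L$ in (3.1) is finite on $C$.

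For fixed $k$, the supremum at $x$ of the corresponding functionals is at least $p(x)+\delta_k\|Wx\|_\infty\geq(1+\delta_k)p(x)$. So if $p(x)>\max_{k\le M}(1+\delta_k)^{-1}$, at least $M$ terms of (3.1) exceed $1$. This gives the required blow-up, and shows that $L=\infty$ outside $C$.

(b) ⇒ (a): By Fact 2.3(b), Lemma 2.4 applies. For $j\ge1$ and $i\ge0$, let $G_{j,i}$ be a finite $4^{-i}/j$-net in $K_j$. Apply Fact 2.5 to the sets $G_{j,0}$, listed one after another. We get an operator $V:X\to c_0$ with $\langle g,x\rangle\le p(x)+\|Vx\|_\infty$ for every $g\in\bigcup_jG_{j,0}$.

For $i\ge1$ and $g\in G_{j,i}$, choose $g'\in G_{j,i-1}$ with $\|g-g'\|\le4^{1-i}/j$. The functionals $2^i(g-g')$ form a norm null family, so they define an operator $Z:X\to c_0$. Telescoping and density give

$$q_j(x)\le p(x)+\|Vx\|_\infty+\|Zx\|_\infty\qquad\text{for all }j.$$

By Lemma 2.4(c), $\delta p(x)\le\|Vx\|_\infty+\|Zx\|_\infty$. Take $W=\frac2\delta(V,Z)$, with values in $c_0\oplus_\infty c_0=c_0$. □

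It remains to show that, when $X$ does not embed in $c_0$, some ball is not a domain at all. For this we use trees.

An *$\eta$-tree* is a rooted tree $T$ with no infinite branch, together with vectors $z_t\in\eta B_X$ attached to its non-root nodes, such that:

- the immediate successors of each node that is not a leaf form an infinite sequence along which $z_t\to0$ weakly;
- for each leaf $t$, the sum $h_t$ of the vectors on the path from the root to $t$ satisfies $1<\|h_t\|\le2$.

The next lemma is a form of Kalton's tree criterion for subspaces of $c_0$ [12]. We derive it from a theorem of Godefroy, Kalton and Lancien [9, Theorem 2.4]: a separable space embeds in $c_0$ if, for some equivalent dual norm $|\cdot|$ and some $c\in(0,1]$,

$$\limsup_n|u+w_n|\ge|u|+c\limsup_n|w_n| \tag{4.1}$$

for every $u\in X^*$ and every weak* null sequence $(w_n)$.

**Lemma 4.3.** *If $X^*$ is separable and $X$ does not embed in $c_0$, then $X$ contains an $\eta$-tree for each $\eta\in(0,1]$.*

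**Proof.** Let $D_0=\{x:\|x\|>1\}$. For $0<\alpha<\omega_1$, let $D_\alpha$ consist of those $x$ for which some weakly null sequence $(z_n)\subset\eta B_X$ has $x+z_n\in\bigcup_{\gamma<\alpha}D_\gamma$ for all $n$. If $0\in\bigcup_\alpha D_\alpha$, start at $0$ and repeatedly use such sequences to lower the rank, stopping on first entering $D_0$. This produces an $\eta$-tree.

Otherwise $S=X\setminus\bigcup_\alpha D_\alpha$ is a symmetric subset of $B_X$ containing $0$. Since $\eta B_X$ is weakly metrizable, for each $x\in S$ there is a weak neighbourhood $V$ of $0$ with $x+(V\cap\eta B_X)\subset S$. In particular $S$ is a norm neighbourhood of $0$. So $|u|=\sup_{x\in S}\langle u,x\rangle$ is an equivalent dual norm, and $|u|\le\|u\|$.

Fix $u\in X^*$, a weak* null sequence $(w_n)$, and $x\in S$. Choose a closed subspace $Y\subset\ker u$ of finite codimension with $x+\eta B_Y\subset S$. Then

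$$|u+w_n|\ge\langle u,x\rangle+\langle w_n,x\rangle+\eta\|w_n|_Y\|.$$

Choose $y_n\in Y^\perp$ with $\|w_n-y_n\|=\|w_n|_Y\|$. Pass to a subsequence along which $\|w_n\|$ tends to its upper limit and $y_n\to y$ in norm. Weak* lower semicontinuity gives $\|y\|\le\liminf\|w_n-y_n\|$, whence $\limsup\|w_n\|\le2\limsup\|w_n|_Y\|$. Taking the supremum over $x\in S$ gives (4.1) with $c=\eta/2$, a contradiction. □

**Proposition 4.4.** *If $X^*$ is separable and $X$ does not embed in $c_0$, then $X$ has an equivalent norm $p$ for which Proposition 3.1(c) fails.*

**Proof.** *Step 1: the norm.* For each $j\ge1$ take an $8^{-j}$-tree $T_j$. For each leaf $t$ choose $f_t\in B_{X^*}$ with $\langle f_t,h_t\rangle>1$. By well-founded induction, passing to subsequences of successors, define $f_t$ at every other node as the weak* limit of its values at the successors. For a non-root node $t$ with predecessor $t^-$, put $d_t=f_t-f_{t^-}$. Along each sequence of successors, $z_t\to0$ weakly and $d_t\to0$ weak*.

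Now select non-root nodes $s_1,s_2,\dots$ from the disjoint union of the trees, each a new successor of a root or of a previously selected node. Arrange the order so that each root and each selected non-leaf receives infinitely many successors, and so that no node of $T_j$ is selected before step $j$. By taking $s_l$ far enough along its sequence, we ensure

$$|\langle d_{s_l},z_{s_i}\rangle|+|\langle d_{s_i},z_{s_l}\rangle|\le8^{-l}/l\quad(i<l),\qquad|\langle f_\rho,z_{s_l}\rangle|\le8^{-l},$$

where $\rho$ is the root of the tree containing $s_l$. Keep only the roots and the selected nodes. Each $T_j$ is still an $8^{-j}$-tree.

For a leaf $t$ of $T_j$, let $g_t=f_t-f_\rho$, where $\rho$ is the root of $T_j$. This is the sum of the $d_s$ along the path to $t$. Summing the estimates above gives

$$\langle g_t,h_t\rangle\ge\tfrac12,\qquad|\langle g_t,h_{t'}\rangle|\le\sum_{l\ge j}8^{-l}\le2\cdot8^{-j}\quad\text{for leaves }t'\text{ of }T_i,\ i\ne j. \tag{4.2}$$

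Put $N_j(x)=\sup\{|\langle g_t,x\rangle|:t\text{ a leaf of }T_j\}\le2\|x\|$, and define

$$p=\|\cdot\|+\sum_{j=1}^\infty2^{-j}N_j,\qquad p_k=p-2^{-k}N_k .$$

These are equivalent norms. Let $(u_n)$ satisfy $\limsup_n\langle u_n,x\rangle\le p(x)$ for all $x$, and take $W$ from Fact 2.5. We shall find $x\ne0$ with $\langle u_n,x\rangle<p(x)$ for all large $n$.

*Step 2: choosing leaves.* For each $k$ and each finite $\Phi\subset X^*$, some leaf $t$ of $T_k$ satisfies

$$\|Wh_t\|_\infty\le(\|W\|+1)8^{-k},\qquad|\langle\phi,h_t\rangle|\le8^{-k}\quad(\phi\in\Phi). \tag{4.3}$$

Indeed, if $(y_n)$ is weakly null in $c_0$, then $\limsup\|y+y_n\|_\infty\le\max\{\|y\|_\infty,\limsup\|y_n\|_\infty\}$ for all $y\in c_0$. Walk from the root, and let $h$ be the current partial sum. At the $i$th move, choose a successor whose vector $z$ satisfies $|\langle\phi,z\rangle|\le2^{-i}8^{-k}$ for $\phi\in\Phi$, and

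$$\|W(h+z)\|_\infty\le\max\{\|Wh\|_\infty,\|W\|8^{-k}\}+2^{-i}8^{-k}.$$

The walk ends at a leaf satisfying (4.3).

*Step 3: the point $x$.* Start with $x_0=0$ and $n_0=0$. Given $x_{k-1}$, make three choices in order:

- a functional $\phi_k\le p_k$ with $\langle\phi_k,x_{k-1}\rangle=p_k(x_{k-1})$;
- an integer $n_k>n_{k-1}$ with $|(Wx_{k-1})_n|\le8^{-k}$ for all $n\ge n_k$;
- a leaf $t_k$ of $T_k$ satisfying (4.3) for $\Phi=\{\phi_1,\dots,\phi_k\}\cup\{u_n:n<n_k\}$.

Put $x_k=x_{k-1}+2^{-k}h_{t_k}$, and let $x=\lim x_k$.

By (4.3), $p_{k+1}(x)\ge\langle\phi_{k+1},x\rangle\ge p_{k+1}(x_k)-8^{-k}/7$. By (4.2),

$$N_{k+1}(x_k)\le8^{-k}/4,\qquad N_{k+1}(x)\ge2^{-k-2}-8^{-k}/4.$$

Since $p=p_{k+1}+2^{-k-1}N_{k+1}$, these estimates yield

$$p(x)\ge p(x_k)+\tfrac18\,4^{-k}-8^{-k}. \tag{4.4}$$

In particular $x\ne0$. On the other hand, for $n_k\le n<n_{k+1}$, (4.3) gives $\langle u_n,x-x_k\rangle\le8^{-k}$. Therefore

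$$\begin{aligned}\langle u_n,x\rangle&\le p(x_k)+(Wx_{k-1})_n+2^{-k}\|Wh_{t_k}\|_\infty+8^{-k}\\&\le p(x_k)+(\|W\|+3)8^{-k}.\end{aligned}$$

By (4.4), this is less than $p(x)$ for all large $k$. □

We can now answer the question of the introduction.

**Theorem 4.5.** *For a Banach space $X$, the following are equivalent.*

*(a) $X$ is isomorphic to a subspace of $c_0$.*

*(b) Every open convex set has a barrier that is a Laplace transform and a Fréchet-Legendre function.*

*(c) Some bounded open convex set has a barrier that is a Laplace transform.*

*(d) Every open convex set is the domain of a Laplace transform.*

*(e) The open unit ball of every equivalent norm is the interior of the domain of an essentially smooth Laplace transform.*

**Proof.** (a) ⇒ (b): We may assume that $X\subset c_0$ and that the set $C$ contains $0$. Theorem 4.2(a) holds with $W$ a multiple of the inclusion, so $C$ has a Laplace barrier $L$. The Laplace transform

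$$R(x)=\sum_{n=1}^\infty e^{-n}(e^{nx_n}+e^{-nx_n})$$

is finite and strictly convex on $X$, and $R(x)\ge e^{\|x\|_\infty-1}$ when $\|x\|_\infty\ge1$. So $L+R$ is a strictly convex supercoercive barrier for $C$. It is Fréchet-Legendre by Fact 2.3(a) and [4, Fact 2.1(c)].

(b) ⇒ (c) and (b) ⇒ (d) are immediate, and (d) ⇒ (e) follows from Fact 2.3(a).

(c) ⇒ (a): Translate the set so that it contains $0$. By Theorem 3.2, $X^*$ is separable. So Theorem 4.2 gives $W:X\to c_0$ with $p\le\|W\cdot\|_\infty$. Since the set is bounded, $W$ is an isomorphic embedding.

(e) ⇒ (a): Again $X^*$ is separable by Theorem 3.2. Now apply Propositions 3.1 and 4.4. □

By Fact 2.3(a), the barriers in (b) are real analytic and log-convex. The results divide Banach spaces into three classes, and each class occurs.

**Example 4.6.**

(a) In $c_0$, every open convex set has a Laplace barrier.

(b) In $C[0,\omega^\omega]$, the open unit ball is the domain of a Laplace transform, but the open unit ball of some equivalent norm is not. No bounded open convex set has a Laplace barrier.

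(c) In $\ell_p$ for $1\le p<\infty$, and in $c_0(\Gamma)$ for uncountable $\Gamma$, no Laplace transform with bounded domain is essentially smooth.

**Proof.** Part (a) is contained in Theorem 4.5. In (b), the signed point evaluations form a countable boundary, so (3.2) applies. The space does not embed in $c_0$ [3], and Theorem 4.5 gives the other two claims. Part (c) follows from Theorem 3.2, since $\ell_p$ contains no copy of $c_0$ and $c_0(\Gamma)$ is not separable. □

Thus, by Theorem 2.2, an essentially smooth convex function on one bounded set always yields a smooth barrier on another. Example 4.6(b) shows that this fails within the class of Laplace transforms. Corollary 3.3 leaves the following open.

**Question 4.7.** Which Banach spaces containing $c_0$ admit an essentially smooth cylindrical Laplace transform with bounded domain?

## 5. The finite dimensional case

The measures in Section 4 are built separately for each set, whereas (1.1) uses one reference measure for all sets. This feature of the universal barrier is confined to finite dimensions, as the remark in [4] suggests.

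**Proposition 5.1.** *A Banach space $X$ is finite dimensional if and only if there is a positive weak\* Borel measure $m$ on $X^*$ such that*

$$F_A(x)=\int_{X^*}e^{\langle u,x\rangle-\sigma_A(u)}\,dm(u)$$

*is a barrier for $A$ whenever $A$ is an open ball centred at $0$.*

**Proof.** In finite dimensions Lebesgue measure works [4, Theorem 4.1]. Conversely, let $A$ be the open unit ball. For $\|x\|\le s<1$,

$$F_A(x)\le\int e^{-(1-s)\|u\|}\,dm(u)=F_{(1-s)A}(0)<\infty .$$

By Theorem 4.5, $X$ embeds in $c_0$. If $X$ is infinite dimensional, it therefore contains a normalized weakly null sequence $(y_n)$.

For $0<r<s<1$, the functions $u\mapsto e^{\langle u,ry_n\rangle}$ tend to $1$ pointwise. They are also bounded in $L_{s/r}$ of the finite measure $e^{-\|u\|}dm$. Hence $F_A(ry_n)\to F_A(0)$ for every $r\in(0,1)$, and $F_A$ is not a barrier. □

## References

[1] O. Barndorff-Nielsen: Information and Exponential Families in Statistical Theory, Wiley (1978).

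[2] H. H. Bauschke, J. M. Borwein, P. L. Combettes: Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces, Commun. Contemp. Math. 3 (2001) 615–647.

[3] C. Bessaga, A. Pełczyński: Spaces of continuous functions (IV), Studia Math. 19 (1960) 53–62.

[4] J. M. Borwein, J. D. Vanderwerff: Convex functions of Legendre type in general Banach spaces, J. Convex Analysis 8 (2001) 569–581.

[5] R. Deville, V. Fonf, P. Hájek: Analytic and polyhedral approximation of convex bodies in separable polyhedral Banach spaces, Israel J. Math. 105 (1998) 139–154.

[6] R. Deville, G. Godefroy, V. Zizler: Smoothness and Renormings in Banach Spaces, Longman (1993).

[7] V. P. Fonf: Polyhedral Banach spaces, Math. Notes 30 (1981) 809–813.

[8] V. P. Fonf: On the boundary of a polyhedral Banach space, Extracta Math. 15 (2000) 145–154.

[9] G. Godefroy, N. J. Kalton, G. Lancien: Subspaces of $c_0(\mathbb N)$ and Lipschitz isomorphisms, Geom. Funct. Anal. 10 (2000) 798–820.

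[10] O. Güler: Barrier functions in interior point methods, Math. Oper. Res. 21 (1996) 860–885.

[11] P. Hájek: Smooth norms that depend locally on finitely many coordinates, Proc. Amer. Math. Soc. 123 (1995) 3817–3821.

[12] N. J. Kalton: On subspaces of $c_0$ and extension of operators into $C(K)$-spaces, Q. J. Math. 52 (2001) 313–328.

[13] Y. T. Lee, M.-C. Yue: Universal barrier is $n$-self-concordant, Math. Oper. Res. 46 (2021) 1129–1148.

[14] J. Lindenstrauss, L. Tzafriri: Classical Banach Spaces I, Springer-Verlag (1977).

[15] Y. Nesterov, A. Nemirovskii: Interior-Point Polynomial Algorithms in Convex Programming, SIAM (1994).

[16] G. Pistone: Nonparametric information geometry, arXiv:1306.0480 (2013).

[17] R. T. Rockafellar, S. Uryasev: Optimization of conditional value-at-risk, J. Risk 2 (2000) 21–41.

[18] W. A. Veech: Short proof of Sobczyk's theorem, Proc. Amer. Math. Soc. 28 (1971) 627–628.
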